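# The Best-of-Both-Worlds Frontier for Bandits with Private Batch Releases

Claude

*Autonomous unpublished manuscript*

## Abstract

Private bandit protocols that avoid a trusted curator usually split the users into consecutive batches and reveal one differentially private message per batch. For stochastic losses this restriction is known to be free. We show that it can be polynomially costly for best-of-both-worlds learning, and we determine the cost. Consider $K$ arms, privacy level $\epsilon\le1$ and horizon $T\ge K/\epsilon$. If such a learner has regret $R_a$ against oblivious adversaries and worst-case stochastic regret $R_s$, then
$$R_aR_s^2=\Omega\!\left(\frac{KT}{\epsilon^2\log T}\right),$$
however it chooses its batches and mechanisms. For two arms and $\epsilon=T^{-1/2}$, nearly optimal stochastic regret therefore forces nearly linear adversarial regret. Conversely, noisy sums attain every pair with $R_a\ge R_s\ge\sqrt{KT}+K/\epsilon$ and $R_aR_s^2\ge KT/\epsilon^2$, up to polylogarithmic factors in $T$ and a factor $K^{o(1)}$ on $R_a$. Finally, keeping two batches open at once attains both ends of this frontier simultaneously, up to the same factors.

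## 1 Introduction

A best-of-both-worlds bandit algorithm has gap-dependent regret when losses are stochastic and remains safe when they are adversarial (Bubeck & Slivkins, 2012). Anonymous (2026) recently obtained such a guarantee under global differential privacy. Their algorithm, PrivDaS, has adversarial regret $\tilde O(\sqrt{KT/\epsilon})$ and nearly optimal stochastic regret. It relies on a trusted agent that stores raw losses and runs several private mechanisms concurrently.

The standard way to remove that agent is to process users in consecutive batches, using a shuffler or secure aggregation for each batch. We call such learners *sequential*. They match the optimal stochastic regret of global privacy (Chowdhury & Zhou, 2023). The $O(\sqrt{KT/\epsilon})$ adversarial algorithm of Asi et al. (2025) is also sequential. Each half of the PrivDaS guarantee is thus available without a trusted curator. Can one sequential learner provide both?

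In the high-privacy regime it cannot. Resolving a small gap cheaply requires long batches, because each release adds noise. An adversary punishes long batches, because the learner sees nothing until the batch ends. We quantify this conflict for adaptive, randomized batch schedules and give algorithms that meet the resulting bound.

**Contributions.** Our results concern expected regret, oblivious adversaries, $\epsilon\le1$ and $T\ge K/\epsilon$.

1. A sequential learner with adversarial regret $R$ has stochastic regret $\Omega(\min\{\Delta T,\ K/(\epsilon^2R\Delta\log T)\})$ on some instance whose gaps all equal $\Delta\le1/4$. This holds even for $(\epsilon,1/T)$-private releases.
2. A one-parameter family of purely private sequential learners matches this trade-off, up to polylogarithmic factors and a factor $K^{o(1)}$ in the adversarial regret. At its most robust end the adversarial rate is
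$$R^\star=\sqrt{KT}+K/\epsilon+(KT/\epsilon^2)^{1/3}.$$
3. Two concurrent streams of batches give adversarial regret $R^\star$ together with optimal stochastic regret, up to the same factors. For fixed $K$ and $T\le K/\epsilon^2$, no two-stream learner with nearly optimal stochastic regret improves on this by more than logarithmic factors.

## 2 Related work

**Best-of-both-worlds bandits.** Our stochastic mode follows the detect-and-switch method of Bubeck & Slivkins (2012) and Auer & Chiang (2016), which Anonymous (2026) made private. Its epoch lengths follow Gupta et al. (2019). Without privacy, both optimal rates are attainable at once (Zimmert & Seldin, 2021).

**Distributed privacy.** Tenenbaum et al. (2021) and Chowdhury & Zhou (2023) study stochastic bandits in the sequential model. Tenenbaum et al. (2023) introduce concurrent shufflers and show that continual summation with one shuffler has error $\tilde\Theta(T^{1/3})$. They identify the tension between long and short batches that our lower bound also uses. A low-regret learner need not track sums accurately, so their bound does not imply ours.

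**Private adversarial bandits.** The best published bound that we know for small $\epsilon$, even with a trusted curator, is $O(\sqrt{KT/\epsilon})$ (Asi et al., 2025). For two arms and $\epsilon=T^{-1/2}$, it is of order $T^{3/4}$, whereas $R^\star$ is of order $T^{2/3}$.

**Tools.** We use multilevel telescoping (Giles, 2008), betting on a running sum (Orabona & Pál, 2016), a randomly chosen time scale (Drucker, 2013), and an entropy regularizer with an added log-barrier (Bubeck et al., 2018). The lower bound uses the contraction of product distributions under privacy, as in Karwa & Vadhan (2018). It also uses a stopping form of Hellinger subadditivity (compare Foster et al., 2021). We prove the versions that we need.

## 3 Problem setting

Let $K\ge2$, $0<\epsilon\le1$ and $T\ge K/\epsilon$. In round $t$ the learner plays $I_t\in[K]$ and incurs $\ell_{t,I_t}\in[0,1]$.

**Stochastic environment.** The rows $\ell_t$ are i.i.d. from an instance $\nu$ with a unique optimal arm and gaps $\Delta_i$. Write $R^{\rm sto}(\nu)=\mathbb E\sum_t\Delta_{I_t}$ and $R^{\rm sto}=\sup_\nu R^{\rm sto}(\nu)$.

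**Oblivious adversarial environment.** The table $\ell$ is fixed in advance, and
$$R^{\rm adv}=\sup_\ell\Big(\mathbb E\sum_t\ell_{t,I_t}-\min_i\sum_t\ell_{t,i}\Big).$$
Averaging over tables gives $R^{\rm sto}\le R^{\rm adv}$.

**Private batch releases.** A mechanism $\mathsf M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathsf M(x)\in E)\le e^\epsilon\Pr(\mathsf M(x')\in E)+\delta$ for all events $E$ and all $x,x'$ differing in one entry.

**Definition 3.1 ($k$-stream learner).** Each of $k$ streams divides time into consecutive batches. The end of a batch is fixed when it opens. In every round the learner chooses an arm and at most one stream, and the loss goes unseen into that stream's open batch. When a batch ends, the learner chooses an $(\epsilon,\delta)$-DP mechanism. It is applied with fresh coins to the losses in the batch, and only its output is revealed. All choices depend only on the learner's own coins and earlier outputs. The learner is *sequential* if $k=1$ and *pure* if $\delta=0$.

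The sequential case includes the batched shuffle and secure-aggregation protocols cited above, and local privacy. Our algorithms release only signed sums with Laplace noise. This noise is infinitely divisible, so the users in a batch can generate it jointly under ideal real-valued secure aggregation.

## 4 Methodology

Let $L=\lceil C_0\log T\rceil$ for a sufficiently large absolute constant $C_0$, and set
$$\Gamma=L^6,\qquad G=L^{12},\qquad\sigma=4L^2/\epsilon.$$
The learner has integer parameters $1\le h\le b\le\epsilon^{-2}$. It starts in stochastic mode and may switch irreversibly to adversarial mode. The sequential learner has $h=b$. All intervals are cut off at round $T$.

**Comparisons.** Given a baseline distribution $q$ on arms, define
$$x_{t,i}=\langle q,\ell_t\rangle-\ell_{t,i},\qquad S_i(B)=\sum_{t\in B}x_{t,i}.$$
A *comparison* of arm $A$ flips a fair coin. On heads it plays $A$ and subtracts the loss from a counter. On tails it plays a fresh draw from $q$ and adds the loss. Its expected contribution is $x_{t,A}/2$. Every counter is released at the end of its batch with independent $\mathrm{Lap}(1/\epsilon)$ noise.

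**Surveys.** A survey with sampling distribution $p$ uses one batch $B$, with $|B|\le\epsilon^{-2}$, to estimate all the sums $S_i(B)$. Let $M$ be the least power of two that is at least $1/\epsilon$, and let $\mathcal M=\{1,2,4,\dots,M\}$. Then $|\mathcal M|\le L/2$.

Draw *slots* $A_1,\dots,A_M$ i.i.d. from $p$. There is a counter $(m,s)$ for each $m\in\mathcal M$ and $s\le m$. Independently, each round is assigned to counter $(m,s)$ with probability $1/(Lm)$, and then performs a comparison of $A_s$. Unassigned rounds play the baseline.

Let $Y_{m,s}$ be $2Lm$ times the released counter. Put $H_{1,1}=Y_{1,1}$, $H_{2M,s}=0$, and $H_{m,s}=Y_{m,s}\mathbf 1\{|Y_{m,s}|>2m\sigma\}$ for $1<m\le M$. The estimate is
$$Z_i=\sum_{m\in\mathcal M}\frac1{mp_i}\sum_{s\le m}\mathbf 1\{A_s=i\}\,(H_{m,s}-H_{2m,s}).$$

**Stochastic mode.** This mode runs in epochs. The resolution $d$ starts at $1$ and halves after each epoch. An active arm has $g_i=d$, and an eliminated arm keeps its last value of $g_i$. Initially all arms are active and the *leader* $a$ is arm 1. Set
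$$N(g)=G\left\lceil\frac1{\epsilon^2bg^2}+\frac1{\epsilon g}\right\rceil,\quad n=\sum_iN(g_i),\quad p_i=\frac{N(g_i)}n,\quad w_i=\frac{ng_i}{200}+Gh.$$
The epoch has $n$ rounds, split into blocks of length $\beta=\min\{b,n/G\}$, the last possibly shorter. Each block is a survey with distribution $p$ and baseline $a$.

After each block, with $u$ rounds of the epoch elapsed, the learner checks for every $i$ that
$$-ng_i-w_i\le\sum Z_i\le2nd-\frac{ug_i}5+w_i,\qquad\sum Z_i^2\le\Big(\frac{w_i}{2L}\Big)^2.\tag{1}$$
The sums run over the epoch's blocks so far. A failure triggers the switch.

At the end of the epoch, let $\hat z_i=\sum Z_i/n$. The active arm with the largest $\hat z_i$ becomes the leader. Active arms more than $d/4$ below it are eliminated.

**Adversarial mode.** Define
$$\kappa=\min\{K,1/\epsilon\},\quad D=\lceil e^{\sqrt{\log\kappa}}\rceil+1,\quad U=h+\frac K\epsilon+\sqrt{\frac{KT}{\epsilon^2h}},\quad\theta=\frac{8D^2LU}K.$$
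Let $J=\max\{1,\lceil\log_Dh\rceil\}$. For $0\le j<J$, let $c_j=1$ if $D^{j+1}\le\theta/2$ and $c_j=6$ otherwise. Put
$$\pi_j=(Jc_0\cdots c_j)^{-1},\qquad\omega=\pi_{J-1},\qquad\Lambda=64\Gamma K\theta/\omega.$$
Let $\psi(y)$ be $y/\theta$ clipped to $[-1,1]$.

The learner keeps a distribution $p$, initially uniform, which is also its baseline. For each block of $h$ rounds, a fair coin selects one of two options.

- *Survey.* Survey the block with distribution $p$. Let $z_i$ be $2Z_i$, clipped so that $p_i|z_i|\le\Lambda(p_i+1/K)/2$. Replace $p$ by the maximizer of $\langle v,z\rangle-B_\Psi(v,p)$ over distributions with all $v_i\ge T^{-2}$. Here $B_\Psi$ is the Bregman divergence of
$$\Psi(v)=\Lambda\sum_i(v_i\log v_i-K^{-1}\log v_i).$$
- *Bet.* Set $z=0$ and keep $p$. Draw one arm $A\sim p$, and choose level $j$ with probability $\pi_j$. With the remaining probability, just play $p$. The block's *level-$j$ intervals* are its consecutive pieces of length $D^j$, and each is a batch with one counter. Each round is a comparison of $A$ with probability $1/2$. Otherwise it plays $A$ with probability $(1+\psi(\hat P))/2$ and a fresh draw from $p$ with the remaining probability. Here $\hat P$ is four times the sum of the counters already released within the current level-$(j+1)$ interval.

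**The second stream.** The two-stream learner has $b=\lfloor\epsilon^{-2}\rfloor$ and $h=\lceil R^\star\rceil$. It is needed only when $h<b$. Its second stream monitors the stochastic mode while a long block is open.

Let $r_i=\min\{p_i,1/(\epsilon h)\}$ and $\rho=\sum_ir_i$. Let $h'/h$ be the least power of two that is at least $\epsilon h/K$. Split each block into *segments* of length $h'$. The *cells* of a segment are its dyadic subintervals of lengths $h,2h,\dots,h'$, intersected with the block. Cells at the lowest level are *base cells*.

Working from the top down, select each non-base cell that has no selected ancestor with probability $\rho/(2L)$. A selected cell is surveyed with distribution $r/\rho$. A base cell with no selected ancestor is surveyed with distribution $r$, the missing mass going to the leader. The baseline is the leader. An *alarm*, which triggers the switch, occurs when a survey of a cell $C$ returns
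$$|Y_{m,s}|>|C|g_{A_s}+2m\sigma\quad\text{for some }(m,s).$$
A survey uses each round with probability at most $1/2$, so the two streams are given disjoint rounds without changing either survey's law.

**Proposition 4.1 (Privacy).** *These algorithms are pure learners in the sense of Definition 3.1. Their full transcripts, including all actions, are $\epsilon$-DP with respect to changing one row of the loss table.*

## 5 Main results

Throughout, $c>0$ denotes an absolute constant and $\tilde O$ hides a fixed power of $\log T$. Let
$$\chi=\exp\big(4\sqrt{\log\min\{K,1/\epsilon\}}\big)\le K^{o(1)}.$$

**Theorem 5.1 (Sequential lower bound).** *Suppose a sequential learner with $\delta\le1/T$ has $R^{\rm adv}\le R$. For every $\Delta\in(0,1/4]$ there is a Bernoulli instance $\nu$, with all $K-1$ gaps equal to $\Delta$, such that*
$$R^{\rm sto}(\nu)\ge c\min\left\{\Delta T,\ \frac K\Delta+\frac K\epsilon+\frac K{\epsilon^2R\Delta\log(eT)}\right\}.$$

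**Theorem 5.2 (Sequential upper bound).** *For every integer $1\le b\le\epsilon^{-2}$, the sequential learner of Section 4 satisfies*
$$R^{\rm adv}=\tilde O\left(\chi\Big(b+\frac K\epsilon+\sqrt{\frac{KT}{\epsilon^2b}}\Big)\right)$$
*and, on every stochastic instance with a unique optimal arm,*
$$R^{\rm sto}(\nu)=\tilde O\left(\frac K\epsilon+\min\Big\{\sum_{i:\Delta_i>0}\frac1{\epsilon^2b\Delta_i},\ \sqrt{\frac{KT}{\epsilon^2b}}\Big\}\right).$$

For any $R\ge R^\star$, the choice $b=\lfloor\min\{R,\epsilon^{-2}\}\rfloor$ gives adversarial regret $\tilde O(\chi R)$. Together with the trivial bound $\Delta T$, its stochastic regret matches the expression in Theorem 5.1 up to logarithms, for all $\Delta$ at once.

**Corollary 5.3 (The frontier).** *Every sequential learner with $\delta\le1/T$ has*
$$R^{\rm adv}\ge R^{\rm sto}\ge c\Big(\sqrt{KT}+\frac K\epsilon\Big),\qquad R^{\rm adv}(R^{\rm sto})^2\ge\frac{cKT}{\epsilon^2\log(eT)}.$$
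*Conversely, if $R_a\ge R_s\ge\sqrt{KT}+K/\epsilon$ and $R_aR_s^2\ge KT/\epsilon^2$, then some pure sequential learner has $R^{\rm adv}=\tilde O(\chi R_a)$ and $R^{\rm sto}=\tilde O(R_s)$.*

**Theorem 5.4 (Two streams).**

*(a) There is a pure two-stream learner with $R^{\rm adv}=\tilde O(\chi R^\star)$ and, on every stochastic instance with a unique optimal arm,*
$$R^{\rm sto}(\nu)=\tilde O\Big(\frac K\epsilon+\min\Big\{\sum_{i:\Delta_i>0}\frac1{\Delta_i},\sqrt{KT}\Big\}\Big).$$

*(b) Let $\lambda\ge1$. Every two-stream learner with $\delta\le1/T$ and $R^{\rm sto}\le\lambda K/\epsilon$ has*
$$R^{\rm adv}\ge c\lambda^{-3}\left(\frac T{\epsilon^2\log(eT)}\right)^{1/3}.$$

For $K=2$ and $\epsilon=T^{-1/2}$, these results give the following rates up to logarithms.

| Streams | Required worst-case stochastic regret | Best possible adversarial regret |
|---|---|---|
| 1 | $T^{1/2}$ | $T$ |
| 1 | $T^{5/8}$ | $T^{3/4}$ |
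| 1 | unrestricted | $T^{2/3}$ |
| 2 | $T^{1/2}$ | $T^{2/3}$ |

At these parameters PrivDaS has adversarial regret $\tilde O(T^{3/4})$ and stochastic regret $\tilde O(T^{1/2})$ at gap $T^{-3/8}$. Theorem 5.1 rules out this combination for every sequential learner.

### 5.1 Proof sketches

**Lower bound.** Run the learner on identical arms. A window of length $n$ can lie inside one batch with probability at most $2R/n$, since otherwise an adversary would attack that window. The expected sum of squared batch lengths is therefore $O(RT\log T)$. This sum also bounds the information that private releases carry about a small gap.

**Upper bounds.** A survey of a block with large sums $S_i$ has large variance, which hurts mirror descent. But a large sum means that earlier parts of the block predict later parts at some time scale. The bets profit from this, and their profit cancels the excess variance. In stochastic mode, each passed epoch earns negative regret against the eliminated arms, which pays for the tolerance of the next epoch. The second stream uses long batches only rarely, so the expected damage hidden inside them is small.

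**Remark 5.5 (Extra factors).** The factor $\chi$ comes from clipping the bets: we lose a constant at each of $O(\sqrt{\log\kappa})$ levels, and a factor $D^2$ in the threshold. We have not optimized logarithms. Our stochastic bound contains $\log^{13}T$, so it does not improve on the logarithmic factor of PrivDaS.

## 6 Discussion

Consecutive private batches suffice for optimal stochastic learning, but at high privacy levels they cannot also provide robustness at the best rate. One more open batch achieves both sequential optima, up to the factors above.

We do not know whether $\chi$ is necessary. For $T\le K/\epsilon^2$ our two-stream bounds differ by up to $K^{1/3}\chi$ and logarithms, and the full two-stream frontier is open. Our lower bounds do not cover interactive mechanisms, losses used in several releases, or noise correlated across releases. Hiding the actions from the server may also change the dependence on $K$, as hidden actions do under joint privacy (Luu, 2026).

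## A Privacy analysis

**Proof of Proposition 4.1.** Fix the learner's coins. Each loss enters at most one counter, with a sign chosen before the loss is incurred. The counter vector of a batch has $\ell_1$-sensitivity one, so its release is $\epsilon$-DP.

Now change row $t$. The transcript has the same law until the batch holding that round's loss, if any, is released. The conditional law of that release changes by a factor of at most $e^\epsilon$. All later conditional laws are unchanged. ∎

## B Proofs of lemmas

A quantity is *negligible* if it is at most $(TL)^{O(1)}e^{-\Omega(L)}$, with absolute implied constants. We choose $C_0$ last, so that $L$ exceeds any required constant and every negligible quantity below is at most $1/T$.

All our estimates have fourth moments at most $(TL)^{O(1)}$. By Cauchy–Schwarz, events of negligible probability contribute negligibly to their first two moments. We omit negligible additive terms, whose total effect on regret is $O(1)$.

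### B.1 Surveys

**Lemma B.1.** *Fix the table and a survey, and write $S_i=S_i(B)$. Except with negligible probability,*
$$|Y_{m,s}-S_{A_s}|\le m\sigma\quad\text{for all }(m,s).\tag{2}$$
*If $p_i\ge(TL)^{-O(1)}$, then*
$$\mathbb EZ_i=S_i,\qquad\mathbb EZ_i^2\le\Gamma\Big(S_i^2+\frac{\epsilon^{-2}+|S_i|/\epsilon}{p_i}\Big),$$
*and $|Z_i|\le\Gamma(|S_i|+1/(\epsilon p_i))$ except with negligible probability.*

*Proof.* Given the slots, a counter is a sum of at most $\epsilon^{-2}$ independent variables in $[-1,1]$, with total mean $S_{A_s}/(2Lm)$. By Hoeffding's inequality and the Laplace tail, its release is within $2L/\epsilon$ of this mean with probability at least $1-3e^{-L}$. This proves (2).

The number $\mu_m=\mathbb E[H_{m,s}\mid A_s=i]$ does not depend on $s$. Hence $\mathbb EZ_i=\sum_m(\mu_m-\mu_{2m})=\mu_1=S_i$.

Assume (2) and $A_s=i$. We claim that $|H_{m,s}-S_i|\le\min\{|S_i|,3m\sigma\}$ for $1<m\le2M$. If the threshold is exceeded, the error is at most $m\sigma<|S_i|$. Otherwise it equals $|S_i|\le3m\sigma$. For $m=2M$, use $|S_i|\le\epsilon^{-2}\le M\sigma$. Consequently,
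$$|Z_i|\le\sum_m\frac{d_mN_m}{mp_i},\qquad d_1=7\sigma,\qquad d_m=\min\{2|S_i|,9m\sigma\}\quad(m>1),$$
where $N_m\sim\mathrm{Bin}(m,p_i)$ counts the slots $s\le m$ with $A_s=i$.

We have $\mathbb E(N_m/(mp_i))^2\le1+1/(mp_i)$, and $d_m^2/m\le18\sigma|S_i|$ for $m>1$. By Cauchy–Schwarz, the second moment of the displayed sum is at most
$$L\big[98\sigma^2/p_i+L(4S_i^2+18\sigma|S_i|/p_i)\big].$$
This gives the second-moment bound.

Finally, Chernoff's inequality gives $N_m\le2mp_i+L$ with probability at least $1-e^{-L}$. When this holds for all $m$, we get $|Z_i|\le14\sigma+4L|S_i|+9\sigma L^2/p_i$. ∎

### B.2 Adversarial mode

Let $F(y)=\int_0^y\psi$. Thus $F(y)=y^2/(2\theta)$ for $|y|\le\theta$ and $F(y)=|y|-\theta/2$ otherwise. In particular,
$$F(y)\ge\tfrac12\min\{y^2/\theta,|y|\}.\tag{3}$$
The *gain* of a block is $\sum_t(\langle p,\ell_t\rangle-\ell_{t,I_t})$. We pad the last block with zero losses.

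**Lemma B.2.** *A betting block has expected gain at least $\frac\omega4\sum_ip_iF(S_i)-\frac h{8\theta}$.*

*Proof.* Given $A$ and the past, a round has expected gain $(1/2+\psi(\hat P)/4)x_{t,A}$. The constant part averages to zero because $\sum_ip_ix_{t,i}=0$.

Fix $A$, the level $j$, and a level-$(j+1)$ interval. Let $s_1,\dots,s_D$ be the sums of $x_{t,A}$ over its level-$j$ intervals, padded with zeros. Put $P_l=\sum_{v<l}s_v$ and $\bar s=\sum_l|s_l|$. The estimate $\hat P_l$ used during the $l$-th piece is unbiased for $P_l$. As in (2), its error is at most $8DL/\epsilon\le\theta/D$ except with negligible probability. We claim that
$$\sum_l\mathbb E[\psi(\hat P_l)]s_l\ge F\Big(\sum_ls_l\Big)-c_j\sum_lF(s_l).\tag{4}$$

Suppose $\bar s\le\theta/2$, which always holds when $c_j=1$. Then clipping is inactive except with negligible probability. The left side is $\sum_lP_ls_l/\theta=F(\sum s_l)-\sum F(s_l)$, as required.

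Suppose $\bar s>\theta/2$. Since $|\psi(P+y)-\psi(P)|\le2|\psi(y)|$, integration gives $F(P+s)-F(P)-\psi(P)s\le2F(s)$. Telescoping yields
$$\sum_l\psi(P_l)s_l\ge F\Big(\sum_ls_l\Big)-2\sum_lF(s_l).$$
Replacing $P_l$ by $\hat P_l$ costs at most $\bar s/D$. By Jensen's inequality and (3), $\sum_lF(s_l)\ge DF(\bar s/D)\ge\bar s/(4D)$. This proves (4) with $c_j=6$.

Let $V_j$ be the sum of $F(S_A(I))$ over the level-$j$ intervals $I$. Since $\pi_jc_j=\pi_{j-1}$ and $\pi_0c_0=1/J$, averaging (4) over levels gives
$$\sum_j\pi_j(V_{j+1}-c_jV_j)=\omega V_J-V_0/J\ge\omega F(S_A)-h/(2\theta).$$
Divide by four and average over $A$. ∎

**Lemma B.3.** *On any fixed table of at most $T$ rounds, the adversarial mode has expected regret $O(L^9\chi U)$.*

*Proof.* Consider one update from $p$ to $p'$, and write $p_i'=p_i(1+y_i)$. The functions $(1+y)\log(1+y)-y$ and $y-\log(1+y)$ vanish to first order at zero. Both have second derivative at least $(1+|y|)^{-2}$. Therefore
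$$B_\Psi(p',p)\ge\sum_i\Lambda(p_i+1/K)\big(|y_i|-\log(1+|y_i|)\big).$$
For $|t|\le1/2$ we have $ty-|y|+\log(1+|y|)\le t^2$. The clipping of $z$ and the three-point inequality of mirror descent then give, for every feasible $v$,
$$\langle v-p,z\rangle\le B_\Psi(v,p)-B_\Psi(v,p')+\sum_i\frac{p_i^2z_i^2}{\Lambda(p_i+1/K)}.\tag{5}$$

Since $\Lambda\ge4\Gamma U$, Lemma B.1 shows that $z$ is clipped only with negligible probability. Averaging also over the fair coin gives $\mathbb Ez_i=S_i$ and $\mathbb Ez_i^2\le2\mathbb EZ_i^2$. The last term of (5) thus has expectation at most
$$\frac{2\Gamma}\Lambda\sum_ip_i\Big(S_i^2+\frac{K|S_i|}\epsilon+\frac K{\epsilon^2}\Big).$$

For $|y|\le h$ we have $y^2+K|y|/\epsilon\le K/\epsilon^2+4K\theta F(y)$. When $|y|\le\theta$, this follows from $|y|/\epsilon\le\epsilon^{-2}+y^2/4$. Otherwise it follows from $|y|\le2F(y)$ and $h+K/\epsilon\le K\theta$. The expectation is therefore at most
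$$\frac{4\Gamma K}{\Lambda\epsilon^2}+\frac\omega8\sum_ip_iF(S_i).$$
A block is a betting block with probability $1/2$, so Lemma B.2 cancels the second term.

The regret of a block against arm $i$ is $S_i$ minus the gain. Survey blocks have expected gain zero, and $\langle p,S\rangle=0$. Let $v$ put mass $T^{-2}$ on each arm other than $i$ and the rest on $i$. Using $v$ in place of $i$ costs at most $2$ in total, and its divergence from the uniform distribution is at most $\Lambda L$. Summing (5) bounds the regret by
$$\Lambda L+\Big(\frac Th+1\Big)\Big(\frac{4\Gamma K}{\Lambda\epsilon^2}+\frac h\theta\Big)+O(1)=\Lambda L+O(U),$$
where we used $KT\le KT/(\epsilon^2h)\le U^2$.

Finally, $D^J\le Dh\le\kappa\theta/2$, because $hK/U\le\kappa$. At most $1+\log_D\kappa\le1+\sqrt{\log\kappa}$ levels therefore have $c_j=6$. Hence $1/\omega\le L\,6^{1+\sqrt{\log\kappa}}$ and $\Lambda L=O(L^9\chi U)$. ∎

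### B.3 Stochastic mode

In every epoch, the definition of $N$ gives
$$\frac1{\epsilon p_i}\le\frac{ng_i}G,\qquad\frac n{\epsilon^2bp_i}\le\frac{(ng_i)^2}G.\tag{6}$$
At most $L$ epochs begin, since $n\ge1/d$. From one epoch to the next, $n$ grows by a factor of at most four and no $g_i$ increases.

Let $Q=\sum_ig_iN(g_i)$ and $U_b=K/\epsilon+\sqrt{KT/(\epsilon^2b)}$, so that $U_b\le U$. If the first epoch is longer than $T$, then $T\le2GK(1/(\epsilon^2b)+1/\epsilon)$. This implies $T\le4GU_b$, and our worst-case bounds are trivial. For those bounds we may thus assume $n\le4T$ in every epoch. Cauchy–Schwarz then gives
$$nd\le Q\le2G\Big(\frac K\epsilon+\sqrt{\frac{Kn}{\epsilon^2b}}\Big)\le4GU_b.\tag{7}$$

**Lemma B.4.** *On a stochastic instance, except with negligible probability, no switch occurs and the following hold in every epoch: the optimal arm is active; $\Delta_i\le g_i$ for all $i$; and $\Delta_i\ge g_i/5$ for every eliminated $i$.*

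*Proof.* The three properties hold initially. Assume them at the start of an epoch, and imagine running the epoch without switching. The mean $m_i=\Delta_a-\Delta_i$ of $x_{t,i}$ satisfies $|m_i|\le g_i$ and $m_i\le2d-g_i/5$.

By Hoeffding's inequality, $|S_i(C)|\le|C|g_i+L/\epsilon$ for all blocks and cells $C$, except with negligible probability. Together with (2), this excludes alarms.

The estimates $Z_i$ of different blocks are independent. Each block has $\mathbb ES_i^2\le\beta^2g_i^2+\epsilon^{-2}$ and $\mathbb E|S_i|\le\beta g_i+1/\epsilon$. There are at most $2n/\beta\le2(n/b+G)$ blocks. Lemma B.1 and (6) give
$$\sum\mathbb EZ_i^2\le2\Gamma\Big(n\beta g_i^2+\frac{3(n/b+G)}{\epsilon^2p_i}+\frac{ng_i}{\epsilon p_i}\Big)\le\frac{16(ng_i)^2}{L^6}.$$
They also give $|Z_i|\le3ng_i/L^5$ except with negligible probability. Truncate at that level and apply Bernstein's inequality to $Z_i$ and $Z_i^2$. Except with negligible probability, every prefix satisfies
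$$\Big|\sum Z_i-um_i\Big|\le ng_i/200,\qquad\sum Z_i^2=O\big((ng_i)^2/L^6\big).$$
So (1) holds, and $|\hat z_i-m_i|\le d/200$ for active arms.

Surviving arms have $\Delta_i\le d/4+d/100\le d/2$. Newly eliminated arms have $\Delta_i\ge d/4-d/100\ge d/5$, so they are not optimal. This completes the induction. ∎

For the next two lemmas, fix a table and condition on the start of an epoch. Let
$$W_i=\frac{w_i}{4L\Gamma},\qquad O_i=\sum_B|S_i(B)|\,\mathbf 1\{|S_i(B)|>W_i\}.$$
The sum runs over the epoch's blocks that are played, with the last one cut off at the switch. For the sequential learner $O_i=0$, because $|S_i(B)|\le h\le W_i$.

**Lemma B.5.** *For the two-stream learner, $3\Gamma\,\mathbb EO_i\le w_i$ for every $i$. The sum of $-x_{t,I_t}$ over the epoch's second-stream rounds has expectation at most $O(Q+L^{14}h)$.*

*Proof.* Since $h\ge K/\epsilon$ and $h^3\ge KT/\epsilon^2$,
$$\rho\le\min\{1,K/(\epsilon h)\},\qquad\rho h'\le2h,\qquad T/h'\le\epsilon h.\tag{8}$$

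*Step 1: assigning mass to cells.* Fix $i$. The *excess* of a cell $C$ is $|S_i(C)|-|C|g_i$. Call $C$ *large* if its excess exceeds $3\sigma$. Define its mass $\xi(C)$ as the excess for a large base cell, $3\sigma$ for any other large cell, and zero otherwise.

Excess is subadditive. By induction, the excess of a cell is at most $3\sigma$ plus the total mass in its subtree. The played part of a block is a disjoint union of at most $T/h'+L+1$ cells. Its value of $|S_i|$ is therefore at most $\beta g_i+O(L^3h)$ plus the mass inside it. Since $\beta g_i+O(L^3h)\le W_i/2$, we get $O_i\le2\Xi$, where $\Xi$ is the total mass of the cells that begin before the switch.

*Step 2: alarm probabilities.* Call a cell *hidden* if a strict ancestor is selected. This has probability at most $\rho/2\le1/2$. Put
$$y_0=6\sigma L/r_i,\qquad\phi(y)=1-e^{-y/y_0}.$$
Note that $y\le(y_0+y)\phi(y)$.

An unhidden cell $C$ that begins is itself surveyed and raises an alarm with conditional probability at least $\phi(\xi(C))$. Indeed, by (2), counter $(m,s)$ raises an alarm if $A_s=i$ and the excess exceeds $3m\sigma$. For a large base cell, the largest such $m\in\mathcal M$ is at least $\xi(C)/(6\sigma)$. All its slots miss $i$ with probability at most $e^{-r_i\xi(C)/(6\sigma)}$. Any other large cell is selected and has $A_1=i$ with probability $r_i/(2L)\ge\phi(3\sigma)$.

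*Step 3: total mass.* At most one survey raises an alarm, and $\xi(C)\le h+y_0$. So unhidden cells contribute at most $2y_0+h$ to $\mathbb E\Xi$.

For hidden cells, consider a segment that begins, and let $\alpha$ be the conditional probability that it raises an alarm. Let $\zeta_j\le h'$ be its total mass at level $j$. Given the selections above level $j$, the slot events of Step 2 are independent across unhidden level-$j$ cells. Their expected total mass is at least $\zeta_j/2$, and $\phi(y)\ge(y/\zeta_j)\phi(\zeta_j)$ for $y\le\zeta_j$. Thus $\alpha\ge\phi(\zeta_j)/2$, which gives
$$\zeta_j\le2\alpha(y_0+h').\tag{9}$$
By (8), the segment's expected hidden mass is at most $L\alpha(y_0+2h)$. The values of $\alpha$ over the segments that begin have expected sum at most one. Hence
$$\mathbb E\Xi=O(L)(y_0+h)=O(L^4)\Big(\frac1{\epsilon p_i}+h\Big).$$
With (6) and $G=L^{12}$, this proves the first claim.

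*Step 4: cost of monitoring.* Recall that $x_{t,a}=0$. A non-base cell is surveyed with probability at most $\rho/(2L)$, and its slots have law $r/\rho$. By the triangle inequality, a segment that begins has expected cost at most
$$2\sum_ir_i\sum_{C\text{ base}}|S_i(C)|\le2\sum_ir_i\sum_{C\text{ base}}\big(|C|g_i+3\sigma+\xi_i(C)\big).$$
Over the epoch, the first terms total at most $2Q$. There are $O(T/h+G)$ base cells, so by (8) the second terms total $O(L^{14}h)$. By (9), the third terms have expected total $O(K\sigma L+\rho h')=O(L^3h)$. ∎

**Lemma B.6.** *For either learner, on any fixed table, the rounds played in stochastic mode have expected regret $O(L^{15}U)$ against every arm.*

*Proof.* In a given epoch, let $X_i$ be the sum of $x_{t,i}$ over the rounds played. Let $u$ count the rounds in complete blocks that pass (1).

Put $\bar Z_i=Z_i\mathbf 1\{|Z_i|\le w_i/(2L)\}$ and $\lambda_i=L/w_i$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, both processes
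$$\exp\Big(\pm\lambda_i\sum(\bar Z_i-\mathbb E\bar Z_i)-\lambda_i^2\sum\bar Z_i^2\Big)$$
are supermartingales when the epoch is run without switching. By Ville's inequality, except with negligible probability, every prefix satisfies
$$\Big|\sum(\bar Z_i-\mathbb E\bar Z_i)\Big|\le\lambda_i\sum\bar Z_i^2+w_i.$$
On the passed blocks, $\bar Z_i=Z_i$ and the right side is at most $2w_i$.

If a block has $|S_i|\le W_i$, then Lemma B.1 and (6) show that $\mathbb E\bar Z_i-S_i$ is negligible. Otherwise $|\mathbb E\bar Z_i-S_i|\le w_i/(2L)+|S_i|\le3\Gamma|S_i|$. A final failed or interrupted block contributes at most $W_i$ plus its term in $O_i$. So (1) implies
$$-ng_i-4w_i-3\Gamma O_i\le X_i\le2nd-ug_i/5+4w_i+3\Gamma O_i.\tag{10}$$

The regret of round $t$ against $i$ is $x_{t,i}-x_{t,I_t}$. Whether that round is reached is independent of the current first-stream slots and of its own coins. The first stream therefore contributes $\gamma\,\mathbb E\langle p,X\rangle$ to $\mathbb E\sum_tx_{t,I_t}$, where $\gamma=|\mathcal M|/(2L)<1$. By (7), (10) and Lemma B.5, the epoch has conditional expected regret at most
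$$-\mathbb E[u]\,g_i/5+ng_i/40+O(L^{14}U).$$

In the first epoch, $ng_i=Q$. A later epoch begins only if its predecessor passed in full, and its value of $ng_i$ is at most four times the predecessor's. Its term $ng_i/40$ is thus cancelled by the predecessor's term $-ug_i/5$. Summing over at most $L$ epochs proves the lemma. ∎

### B.4 Information in private batches

This subsection does not use $T\ge K/\epsilon$. Let $\nu_0$ have independent $\mathrm{Bernoulli}(1/2)$ losses. Let $\nu_i$ lower the mean of arm $i$ by $\Delta\le1/4$. Write $\mathbb E_i$ for expectation under $\nu_i$. For $\tau\le T$, let $\mathcal B_\tau$ be the set of batches ending before round $\tau$. Let $N_{B,i}$ count the losses of arm $i$ in batch $B$.

**Lemma B.7.** *There is an absolute constant $c_1\in(0,1/2)$ such that the following holds for any number of streams and $\delta\le1/T$. If*
$$\frac1K\sum_i\mathbb E_0\sum_{B\in\mathcal B_\tau}\min\{\Delta^2N_{B,i},\ \epsilon\Delta N_{B,i},\ (\epsilon\Delta N_{B,i})^2\}+\frac{\Delta(\tau-1)}T\le c_1,\tag{11}$$
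*then $R^{\rm sto}(\nu_i)\ge\Delta\tau/4$ for some $i$.*

*Proof.* Condition on the transcript just before a release. The batch's losses have not influenced it, so they retain their product law. Let $\mathsf P$ and $\mathsf Q$ be the laws of the release under $\nu_0$ and $\nu_i$, with densities $f$ and $g$. Write $N=N_{B,i}$ and $\eta_B=1-\int\sqrt{fg}$. Data processing gives $\eta_B=O(\Delta^2N)$.

Now change the laws of the $N$ losses one at a time. For an event $E$, let $v_0,v_1$ be its probabilities given that the loss being changed equals $0$ or $1$. Privacy gives $|v_0-v_1|\le2\epsilon\min\{v_0,v_1\}+\delta$, and the change moves the probability of $E$ by $\Delta|v_0-v_1|$. With $y=2\epsilon\Delta N$, it follows that
$$\mathsf Q(E)\le e^y(\mathsf P(E)+N\Delta\delta),$$
and likewise with the two laws exchanged.

Where $g\ge f$, we have $(\sqrt g-\sqrt f)^2\le2(e^{y/2}-1)^2f+2(g-e^yf)_+$. The symmetric inequality holds elsewhere. So $\eta_B=O(y^2+N\Delta\delta)$ when $y\le1$. Since always $\eta_B\le1$,
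$$\eta_B=O\big(\min\{\Delta^2N,y,y^2\}+N\Delta\delta\big).$$
Let $\Sigma_i=\sum_{B\in\mathcal B_\tau}\eta_B$. Then (11) gives $K^{-1}\sum_i\mathbb E_0\Sigma_i=O(c_1)$.

Each $\eta_B$ is determined before its release. Define a hybrid transcript that uses the $\nu_i$ release laws while the running sum, including the current batch, is at most $1/50$. Afterwards it uses the $\nu_0$ laws. By backward induction, its Hellinger affinity with the $\nu_0$ transcript is at least $49/50$. Their total variation distance is therefore at most $1/5$. The hybrid agrees with the $\nu_i$ law on $\{\Sigma_i\le1/50\}$.

Let $f_i$ be the fraction of the first $\tau$ rounds in which arm $i$ is not played. Then $\mathbb E_if_i\ge\mathbb E_0f_i-1/5-50\,\mathbb E_0\Sigma_i$. The average of $\mathbb E_0f_i$ over $i$ is at least $1/2$. For small $c_1$, some $i$ has $\mathbb E_if_i\ge1/4$. ∎

Let $\mathcal C$ be the class of random tables with independent entries in which one arm has the smallest mean in every round. Let $\bar R\le R^{\rm adv}$ be the supremum over $\mathcal C$ of the expected regret against that arm.

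**Lemma B.8.** *A sequential learner satisfies $\mathbb E_0\sum_{B\in\mathcal B_\tau}|B|^2\le4\bar R(\tau-1)\log(eT)$.*

*Proof.* Fix an interval $I$ of length $n$, and let $E$ be the event that $I$ lies inside one batch. For $i\in\{1,2\}$, modify $\nu_0$ on $I$ by giving arm $i$ loss zero and all other arms loss one. This table belongs to $\mathcal C$.

The event $E$, and the actions in $I$ when $E$ occurs, depend only on coins and losses preceding $I$. Rounds outside $I$ have expected regret zero. Averaging over the two choices of $i$ gives $\bar R\ge n\Pr_0(E)/2$.

A batch $B$ contains at least $|B|^2/2$ intervals. Summing $\Pr_0(E)\le2\bar R/n$ over all intervals in $[\tau-1]$ proves the claim. ∎

## C Proofs of main results

### C.1 Proof of Theorem 5.1

We have $\sum_iN_{B,i}\le|B|$ and $\sum_iN_{B,i}^2\le|B|^2$. By Lemma B.8, the left side of (11) is at most
$$(\tau-1)\Big(\frac1K\min\{\Delta^2,\ \epsilon\Delta,\ 4\epsilon^2\Delta^2\bar R\log(eT)\}+\frac1T\Big).$$
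Thus (11) holds, for a small constant $c$, with
$$\tau=\left\lceil c\min\Big\{T,\ K\max\Big\{\frac1{\Delta^2},\frac1{\epsilon\Delta},\frac1{\epsilon^2\Delta^2\bar R\log(eT)}\Big\}\Big\}\right\rceil.$$
Lemma B.7 proves the theorem. The proof works for every horizon, and with $\bar R$ in place of $R$. ∎

Choosing $\Delta=\min\{1/4,\sqrt{K/(\epsilon^2\bar RT\log(eT))}\}$ shows that, for every horizon,
$$\bar R\ge\max_iR^{\rm sto}(\nu_i)\ge c\min\Big\{T,\sqrt{\frac{KT}{\epsilon^2\bar R\log(eT)}}\Big\}.\tag{12}$$

### C.2 Proofs of Theorems 5.2 and 5.4(a)

**Adversarial regret.** Conditional on the history at the switch, the remaining table is fixed and the adversarial mode uses fresh coins. Lemmas B.3 and B.6 give total regret $\tilde O(\chi U)$.

**Stochastic regret.** Consider an epoch that starts with the properties in Lemma B.4, and let $i^\star$ be the optimal arm. A non-leader $i$ is played in each round with probability at most $3p_i$, counting both streams. The epoch's expected regret is thus at most
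$$3\sum_i\Delta_iN(g_i)+n\Delta_a\le5\sum_{i\ne i^\star}g_iN(g_i).$$
For the last inequality, suppose $a\ne i^\star$. Then $n\Delta_a\le Q$, and the term of $i^\star$ in $Q$ equals the term of $a$.

The right side is at most $5Q$. Since $g_i\ge\Delta_i$, it is also at most
$$10G\sum_{i\ne i^\star}\Big(\frac1{\epsilon^2b\Delta_i}+\frac1\epsilon\Big).$$
Sum over at most $L$ epochs and use (7). The exceptional event of Lemma B.4 adds $O(1)$. Taking $h=b$ proves Theorem 5.2.

For Theorem 5.4(a), take $b=\lfloor\epsilon^{-2}\rfloor$, so that $\epsilon^2b\ge1/2$. If $b\le\lceil R^\star\rceil$, the sequential learner already has the stated guarantees. Otherwise use the two-stream learner, for which $U\le3h=O(R^\star)$. ∎

### C.3 Proof of Corollary 5.3

Theorem 5.1 with $\Delta=\frac14\sqrt{K/T}$ and with $\Delta=\frac14$ gives the first lower bound. The second follows from (12). If the minimum there is $T$, use $T^3\ge KT/\epsilon^2$.

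For the converse, take $b=\lfloor\min\{R_a,\epsilon^{-2}\}\rfloor$ in Theorem 5.2. Then $\sqrt{KT/(\epsilon^2b)}\le\sqrt2R_s$. ∎

### C.4 Proof of Theorem 5.4(b)

Lemma B.7, with gap $1/4$ and $\tau=\lceil cK/\epsilon\rceil$, gives $R^{\rm adv}\ge cK/\epsilon$ for any number of streams. Put $\Delta=5\lambda K/(\epsilon T)$. If $\Delta>c_1/3$ or $T/K\le(T/\epsilon^2)^{1/3}$, the claimed bound is $O(K/\epsilon)$ and we are done. Assume that neither holds.

Since $\Delta T/4>R^{\rm sto}$, condition (11) fails for $\tau=T$. Let
$$n_0=\frac{c_1K}{3\epsilon^2\Delta^2T}=\Theta\Big(\frac T{\lambda^2K}\Big).$$
Batches of length at most $n_0$ contribute at most $c_1/3$ to (11), and so does its last term. Under $\nu_0$, the longer batches must therefore have expected total length at least $c_1K/(3\epsilon\Delta)\ge cT/\lambda$.

Let $n=\lceil n_0/2\rceil$. Each longer batch $B$ contains at least $|B|/2$ intervals of length $n$. So for some stream and some interval $I$ of length $n$, the event $E$ that $I$ lies inside one batch of that stream has $\Pr_0(E)\ge c/\lambda$. This event is determined before any loss in $I$ is incurred.

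Conditional on $E$, the learner acts on $I$ as a sequential learner with horizon $n$, since only the other stream releases anything. The earlier transcript serves as this learner's coins. Earlier losses that are still unreleased serve as coins of its first mechanism. By (12), some table in $\mathcal C$ gives it regret at least
$$c\min\Big\{n,\Big(\frac{Kn}{\epsilon^2\log(eT)}\Big)^{1/3}\Big\}\ge c\lambda^{-2}\Big(\frac T{\epsilon^2\log(eT)}\Big)^{1/3},$$
where the constant $c$ may decrease from one expression to the next.

Place this table on $I$ and use $\nu_0$ elsewhere. Every round has nonnegative conditional expected regret against the best arm, so the complement of $E$ contributes nothing negative. Multiplying by $\Pr_0(E)$ completes the proof. ∎
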